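# Clustering With Must-Link and ε-Constraints: Feasibility When the Number of Clusters Has Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Ravi proved that clustering points in the plane under must-link constraints, an ε-constraint and bounds on the number of clusters is NP-complete. We ask whether the problem stays hard when the constraints allow far more clusters than are requested. Let $K^*$ be the largest number of clusters they allow for $n$ points. For every fixed $0<\eta<1$, we show that it is NP-hard to distinguish $K^*=1$ from $K^*>n^{1-\eta}$, even for points on a line with disjoint must-link pairs.

In the other direction, given any $r\ge1$, we find at least $K^*/r$ clusters in deterministic time $2^{O(n/r)}n^{O(1)}$. The algorithm handles arbitrary symmetric distances and must-link, δ and ε constraints, but not cannot-link constraints. Thus a slack factor of $n/\log n$ makes feasibility polynomial. Unless NP ⊆ SUBEXP, there is a constant $c$ for which a factor of $n/(\log n)^c$ does not. A polynomial algorithm for any factor $o(n/\log n)$ would solve 3-SAT in subexponential time. Finally, we find at least $n^{K^*/(16n)}/18$ clusters in polynomial time.

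**Keywords:** constrained clustering, feasibility, approximation.

## 1 Introduction and Motivation

Constraints are a common way of giving background knowledge to a clustering algorithm [14]. Davidson and Ravi [6] studied the cost of finding any clustering that obeys them. They showed that must-link constraints alone are easy, and so is their ε-constraint, which asks each point to have a nearby point in its own cluster. The combination, however, is NP-complete for points in the plane [6, Theorem 4.2]. Their later paper [7] also shows intractability for must-link constraints in conjunctive normal form.

The reduction in [6] requests a number of clusters that grows with the instance, and it relies on this number being met exactly or exceeded. It leaves open whether the problem is easy for a user who wants two clusters from data that could support thousands. We call the ratio between the largest possible number of clusters and the requested number the *slack*. This paper makes the following contributions.

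- We strengthen the theorem of [6] to a gap. Finding two clusters is NP-hard even when more than $n^{1-\eta}$ are possible. The points lie on a line, and each occurs in exactly one must-link constraint (Theorem 4.1).
- We show that slack $r$ reduces the running time to $2^{O(n/r)}n^{O(1)}$, for must-link, δ and ε constraints together (Theorem 3.1). This is polynomial when $r=\Omega(n/\log n)$.
- We place the problem of finding two clusters between two satisfiability problems. It is as hard as 3-SAT with $\Omega(n/r)$ clauses, and it reduces to the satisfiability of a polynomial-size circuit with $O(n/r+\log n)$ inputs (Lemma 4.2 and Theorem 3.2). In particular, unless NP ⊆ SUBEXP, the slack needed for a polynomial algorithm is $n/(\log n)^{\Theta(1)}$.
- We show that when $un/\log n$ clusters are possible, at least $2^{u/16}/18$ can be found in polynomial time (Theorem 3.3).

We know of no earlier approximation algorithm or gap result for this combination of constraints. The closest work concerns the upper chromatic number of a hypergraph, where each edge requires some two of its vertices to share a class. Bujtás and Tuza [4] proved that this number is NP-hard to approximate within $n^{1-\eta}$, where $n$ counts vertices only. Their instances are 3-uniform, so two classes are always available.

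Ratios of $n/\log n$, and trade-offs between time and ratio, are known for various subset problems [3, 9]. The standard method for hereditary problems [9] searches small pieces of the input exhaustively. It does not apply directly here, because part of a valid cluster need not be valid. Guessing the points of the smallest clusters outright takes $n^{O(n/r)}$ time. Our algorithms use random separation [5], color coding [2] and Horn propagation [8]. The step that lets them be combined is the notion of a valid set in Section 3.2.

Section 2 gives definitions. Section 3 presents the algorithms and Section 4 the hardness results, with a summary in Table 1.

## 2 Definitions of Constraints and the Gap Problem

Let $S$ be a set of $n$ points with a symmetric distance function. The triangle inequality is not needed. Two distinct points are *ε-neighbors* if their distance is at most ε. Logarithms are to base 2. We use the following constraints from [6].

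**(a) Must-Link Constraints:** Each specified pair of distinct points shares a cluster.

**(b) δ-Constraint:** Any two points at distance less than δ share a cluster. This constraint may be absent.

**(c) ε-Constraint:** Each point of a cluster with at least two points has an ε-neighbor in that cluster.

A partition of $S$ satisfying these constraints is *admissible*. Given bounds $1\le K_\ell\le K_u$, it is *feasible* if its number of clusters also lies in $[K_\ell,K_u]$. When an admissible clustering exists, $K^*$ denotes the largest number of clusters in one. For a function $r=r(n)\ge1$, we consider the following promise problem.

**Gap Feasibility (Gap($r$))**

*Instance:* Points and constraints for which either $K^*=1$ or $K^*>r(n)$.

*Question:* Is $K^*>r(n)$?

Any algorithm that finds at least $K^*/r$ clusters solves Gap($r$). The next lemma shows that the bound $K_u$ causes no difficulty.

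**Lemma 2.1.** *Let $t$ be the number of points without an ε-neighbor, and let $K_0=t+\min\{1,n-t\}$. Every admissible clustering has at least $K_0$ clusters. If it has more, two of them can be merged, in polynomial time, so that it stays admissible.*

**Proof:** The $t$ points must be singleton clusters, which gives the bound. Suppose there are more than $K_0$ clusters. Then the other points occupy at least two clusters. If one of these is a singleton $\{p\}$, merge it with a cluster containing an ε-neighbor of $p$. Otherwise merge any two of them. Both operations preserve (a), (b) and (c). ∎

Our algorithms work with a more general input. A *link system* consists of a nonempty finite set $V$ and $m$ *disjunctions*, each a nonempty set of pairs of elements of $V$. A *solution* is a partition of $V$ in which every disjunction has a pair lying inside one part. The partition $\{V\}$ is always a solution. We again write $K^*$ for the largest number of parts. Throughout, $L$ is a given integer with $L\ge|V|+m$. The number of pairs in a disjunction does not count toward $L$.

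**Lemma 2.2.** *In polynomial time, one can either determine that no admissible clustering exists or construct a link system with $|V|+m\le2n$ and the same value of $K^*$. Any solution of the system can be converted in polynomial time into an admissible clustering with at least as many clusters.*

**Proof:** Join two points if they are must-linked or at distance less than δ. Call the connected components *blocks*, and let $V$ be the set of blocks. For each block $B$ with $|B|\ge2$ and each $p\in B$ having no ε-neighbor in $B$, create the disjunction

$$\{\{B,B'\}: B'\text{ contains an ε-neighbor of }p\}.$$

If one of these sets is empty, no admissible clustering exists. Otherwise we have a link system with $|V|\le n$ and $m\le n$, and every admissible clustering is a solution.

Conversely, a solution gives a clustering that satisfies (a) and (b). Any point with no ε-neighbor in its cluster is a block by itself. Make every such point a singleton cluster. By symmetry, no remaining point loses an ε-neighbor. The result is admissible, and the number of clusters has not decreased. ∎

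## 3 Algorithms for Feasibility With Slack

### 3.1 Overview

When $K^*$ is large, most parts of an optimal solution are small. We guess a set $W$ that contains some of these parts and avoids a few elements needed by the others. The set $W$ may be large, but it has to be right on only a few elements. Once it is chosen, a deletion procedure does the remaining work.

### 3.2 Valid Sets

For each disjunction $D$, fix an arbitrary *default pair* $e(D)\in D$.

**Definition 3.1.** *Let $W\subseteq V$ and let $F$ be a set of disjunctions. A disjunction is **exposed** if each of its pairs meets $W$. A set $X\subseteq W$ is **$(W,F)$-valid** if, whenever $D\notin F$ is exposed and $e(D)$ meets $X$, some pair of $D$ lies inside $X$.*

**Lemma 3.1.** *Every $Q\subseteq W$ has a $(W,F)$-valid subset that contains all its other such subsets. This subset, the **core** of $Q$, can be computed in polynomial time.*

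**Proof:** Start with $X=Q$. While some exposed $D\notin F$ has no pair inside $X$ and $e(D)$ meets $X$, delete the elements of $e(D)$ from $X$. A valid subset of the current $X$ cannot meet $e(D)$, since it would then contain a pair of $D$. So no element of a valid subset of $Q$ is ever deleted. The process ends after at most $|Q|$ steps, and the final set is valid. ∎

**Lemma 3.2.** *Let $X_1,\dots,X_j$ be pairwise disjoint $(W,F)$-valid sets, and suppose each disjunction in $F$ has a pair inside one of them. Let $X_0=V-(X_1\cup\dots\cup X_j)$. Then the nonempty sets among $X_0,\dots,X_j$ form a solution.*

**Proof:** The disjunctions in $F$ are satisfied by hypothesis. A disjunction that is not exposed has a pair inside $V-W\subseteq X_0$. Let $D\notin F$ be exposed. If $e(D)$ meets some $X_i$ with $i\ge1$, then $X_i$ contains a pair of $D$. Otherwise $e(D)\subseteq X_0$. ∎

For the analysis, fix a solution with $K^*$ parts. For each $D$, fix a *witness* $w(D)\in D$ lying inside one part. For a family $\mathcal U$ of parts with union $U$, define two sets.

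- $Z(\mathcal U)$ is the union of the pairs $w(D)$ such that $e(D)$ meets $U$ and $w(D)$ is disjoint from $U$.
- $F(\mathcal U)$ is the set of disjunctions $D$ such that $w(D)$ lies in one part of $\mathcal U$ and $e(D)$ meets a different part of $\mathcal U$.

Note that $Z(\mathcal U)$ is disjoint from $U$.

**Lemma 3.3.** *If $U\subseteq W$ and $Z(\mathcal U)\cap W=\emptyset$, then every $T\in\mathcal U$ is $(W,F(\mathcal U))$-valid.*

**Proof:** Let $D\notin F(\mathcal U)$ be exposed, with $e(D)$ meeting $T$. If $w(D)$ were disjoint from $U$, it would lie in $Z(\mathcal U)$, and $D$ would not be exposed. So $w(D)$ lies in a part of $\mathcal U$. Since $D\notin F(\mathcal U)$, that part is $T$. ∎

For a single part $T$ we have $F(\{T\})=\emptyset$. Write $Z(T)=Z(\{T\})$, and call $\omega(T)=|T|+|Z(T)|$ the *weight* of $T$. A default pair meets at most two parts, and a witness has two elements. Hence

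$$\sum_T\omega(T)\le|V|+4m\le4L.\tag{3.1}$$

### 3.3 Trading Slack for Time

We use the perfect hash families of Naor, Schulman and Srinivasan [12]. For $R\le|V|$, one can construct in time $2^{O(R)}|V|^{O(1)}$ a family of maps $V\to\{1,\dots,R\}$ such that every set of at most $R$ elements is mapped injectively by some member. For $R>|V|$, a single injection serves. We call the values of these maps *colors*. The algorithm is shown in Figure 1.

> 1. Let $R=\min\{L,\lceil12L/r\rceil+1\}$. Record the solution $\{V\}$.
> 2. **for** each map $\phi$ in the hash family, each color set $Y_0$ with $\phi^{-1}(Y_0)\ne\emptyset$, and each set $F$ of at most $R^2/L$ disjunctions **do**
>
>    (a) Let $W=V-\phi^{-1}(Y_0)$.
>
>    (b) For each color set $Y$ disjoint from $Y_0$, compute the $(W,F)$-core $X(Y)$ of $\phi^{-1}(Y)$.
>
>    (c) Find a largest family of pairwise disjoint such sets $Y$, with every $X(Y)$ nonempty, for which each disjunction in $F$ has a pair inside some $X(Y)$.
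>
>    (d) If such a family exists, record the solution given by Lemma 3.2.
> 3. Output a recorded solution with the most parts.
>
> **Figure 1:** Algorithm for Finding $K^*/r$ Parts

We first bound the running time. Put $x=R/L\le1$. The number of choices of $F$ is

$$\sum_{i\le xR}\binom mi\le x^{-xR}(1+x)^m\le e^{R/e}e^{R}\le4^R,$$

where we used $x^{-x}\le e^{1/e}$ and $xm\le R$. Also, $|F|\le R$.

Step 2(c) is done by dynamic programming. For a color set $P$ and a set $G\subseteq F$, store the largest number of disjoint color sets that have union $P$, have nonempty cores, and whose cores together satisfy exactly the members $G$ of $F$. There are at most $4^R$ entries. Each is extended by at most $2^R$ choices of a further color set. The entire algorithm therefore takes $2^{O(R)}L^{O(1)}=2^{O(L/r)}L^{O(1)}$ time.

We next bound the number of parts in the output. Let $j=\lceil K^*/r\rceil-1$. If $j=0$, the solution $\{V\}$ suffices. Otherwise $1\le j<K^*$. Choose a uniformly random family $\mathcal U$ of $j$ parts of the fixed optimal solution. A given part is chosen with probability $j/K^*<1/r$. Two given parts are both chosen with probability at most $(j/K^*)^2<1/r^2$. Since a default pair meets at most two parts,

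$$\mathbb E\big[|U|+|Z(\mathcal U)|\big]\le\frac{|V|+4m}{r}\le\frac{4L}{r},\qquad \mathbb E\,|F(\mathcal U)|\le\frac{2m}{r^2}\le\frac{2L}{r^2}.$$

By Markov's inequality, each of these quantities exceeds three times the stated bound with probability at most $1/3$. So some $\mathcal U$ satisfies both

$$|U|+|Z(\mathcal U)|\le12L/r\quad\text{and}\quad|F(\mathcal U)|\le6L/r^2.$$

Pick $v_0\notin U$, which is possible because $j<K^*$. The set $U\cup Z(\mathcal U)\cup\{v_0\}$ has at most $R$ elements, and $|F(\mathcal U)|\le R^2/L$. (If $R=L$, these follow from $|V|\le L$ and $m\le L$.) Consider the iteration in which $\phi$ is injective on this set, $Y_0=\phi(Z(\mathcal U)\cup\{v_0\})$ and $F=F(\mathcal U)$.

In this iteration $U\subseteq W$ and $Z(\mathcal U)\cap W=\emptyset$. The $j$ color sets $\phi(T)$, for $T\in\mathcal U$, are disjoint from each other and from $Y_0$. By Lemmas 3.1 and 3.3, $T\subseteq X(\phi(T))$. Each disjunction in $F$ has its witness inside some $T\in\mathcal U$. So Step 2(c) finds a family of at least $j$ sets. The part $X_0$ contains $v_0$, so the recorded solution has at least $j+1\ge K^*/r$ parts.

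Taking $L=2n$ in Lemma 2.2, we have proved the following.

**Theorem 3.1.** *Given a link system and $r\ge1$, a solution with at least $K^*/r$ parts can be found in deterministic time $2^{O(L/r)}L^{O(1)}$. Given $n$ points with must-link, δ and ε constraints, in time $2^{O(n/r)}n^{O(1)}$ one can find an admissible clustering with at least $K^*/r$ clusters or determine that no admissible clustering exists.*

**Corollary 3.1.** *For these constraints, if a feasible clustering exists and $K^*\ge rK_\ell$ for a given $r\ge1$, then one can be found in time $2^{O(n/r)}n^{O(1)}$. For every constant $C>0$, the time is polynomial when $r\ge n/(C\log n)$.*

**Proof:** Theorem 3.1 gives at least $K_\ell$ clusters. Since a feasible clustering exists, $K_0\le K_u$. Apply Lemma 2.1 until at most $K_u$ clusters remain. ∎

### 3.4 Finding Two Clusters With Few Guesses

The next two algorithms use small-bias generators [1, 11]. For $N\ge1$ and $0<\gamma<1$, there is a map from seeds of $O(\log(N/\gamma)+1)$ bits to $\{0,1\}^N$, computable in time polynomial in $N$ and $\log(1/\gamma)$, with the following property. For a uniformly random seed and every $i$, each pattern on any $i$ specified positions occurs with probability within $\gamma$ of $2^{-i}$. We identify strings of length $|V|$ with subsets of $V$.

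Let $b=\lfloor4L/r\rfloor+1$ and $\gamma=2^{-b-1}$. Consider the polynomial-time test that expands a seed into a set $W$ and accepts if $W\ne V$ and the $(W,\emptyset)$-core of $W$ is nonempty. If the test accepts, Lemma 3.2 gives a solution with two parts.

Conversely, suppose $K^*>r$. By (3.1), some part $T$ has weight at most $4L/r$. Since $K^*\ge2$, we can pick $v_0\notin T$. The conditions $T\subseteq W$ and $(Z(T)\cup\{v_0\})\cap W=\emptyset$ prescribe at most $b$ bits, so some seed meets them. By Lemma 3.3, the test accepts that seed. Writing the test as a circuit gives the next result.

**Theorem 3.2.** *Given $r\ge1$ and an instance of Gap($r$), one can construct in polynomial time a Boolean circuit with $O(n/r+\log n)$ inputs that is satisfiable if and only if $K^*>r$.*

### 3.5 Finding Many Clusters in Polynomial Time

When $K^*=un/\log n$, Theorem 3.1 finds only on the order of $u$ clusters in polynomial time. For large $u$ we can do exponentially better, because one set $W$ works for many parts at once. The algorithm in Figure 2 uses generators with $\gamma=1/(8L^2)$. These have polynomially many seeds, so it runs in polynomial time.

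> 1. Record the solution $\{V\}$.
> 2. **for** each power of two $k$ with $2\le k\le L$, each generated set $W\subseteq V$, and each generated string of $|V|\log k$ bits **do**
>
>    (a) Read the string as a map $g:V\to\{1,\dots,k\}$.
>
>    (b) For $i=1,\dots,k$, compute the $(W,\emptyset)$-core of $W\cap g^{-1}(i)$.
>
>    (c) Record the solution given by Lemma 3.2.
> 3. Output a recorded solution with the most parts.
>
> **Figure 2:** Polynomial Algorithm for Finding Many Parts

Write $K=K^*$, $s=L/K\ge1$ and $b=\lfloor8s\rfloor$. We claim that the output has at least $(K/2)^{1/b}/16$ parts. This is trivial if $(K/2)^{1/b}<4$. Otherwise, let $k$ be the largest power of two with $(2k)^b\le K/2$. Then $2\le k\le L$, $2^b\le L$ and $4k>(K/2)^{1/b}$.

By (3.1), at least $K/2$ parts have weight at most $b$. Say that $W$ *captures* such a part $T$ if $T\subseteq W$ and $Z(T)\cap W=\emptyset$. For a random seed, this has probability at least $2^{-b}-\gamma\ge2^{-b-1}$. So some generated $W$ captures at least $K2^{-b-2}$ parts. Fix this $W$. Each captured part is $(W,\emptyset)$-valid by Lemma 3.3.

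For a captured part $T$, let $p_T=k^{-|T|}$, so that $k^{-b}\le p_T\le1/2$. These numbers sum to at least $K/(4(2k)^b)\ge1/2$. We can therefore choose a family of captured parts whose sum $\mu=\sum p_T$ lies in $[1/2,1]$. The family has at most $L$ members.

Fix a color $i$ and generate $g$ from a random seed. The probability that $g$ equals $i$ throughout $T$ is at least $p_T-\gamma$. For two different parts $T$ and $T'$, the probability that this holds for both is at most $p_Tp_{T'}+\gamma$. By the Bonferroni inequality, some part of the family is entirely colored $i$ with probability at least

$$\mu-\mu^2/2-L^2\gamma\ge3/8-1/8=1/4.$$

In that event the $i$th core is nonempty. So some $g$ gives at least $k/4$ nonempty cores, which proves the claim.

If $K\ge2$, then

$$(K/2)^{1/b}\ge(K/2)^{1/(8s)}=L^{1/(8s)}(2s)^{-1/(8s)}\ge L^{1/(8s)}e^{-1/(4e)}.$$

Since $16e^{1/(4e)}<18$, we obtain the following theorem, which is trivial for $K=1$.

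**Theorem 3.3.** *For any link system, a solution with at least $L^{K^*/(8L)}/18$ parts can be found in deterministic polynomial time. For must-link, δ and ε constraints that have an admissible clustering, one with at least $n^{K^*/(16n)}/18$ clusters can be found in deterministic polynomial time.*

## 4 Complexity of the Gap Problem

### 4.1 Overview

Call an instance *simple* if it has the following properties.

- Its points are distinct integers between $0$ and $10n$.
- It has $\varepsilon=4$ and no δ-constraint.
- Each point has between one and four ε-neighbors.
- Each point occurs in exactly one must-link constraint.

We first realize a special kind of link system by simple instances, and then encode 3-SAT in such a system. Taking many copies of a formula is a standard padding device. Here the copies share one element, so that an unsatisfiable formula forces everything into a single cluster.

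### 4.2 Placing Disjunctions on a Line

For $x\notin\{y,z\}$, let the *triple* $(x;y,z)$ denote the disjunction $\{\{x,y\},\{x,z\}\}$. We allow $y=z$.

**Lemma 4.1.** *Suppose a link system consists of $m$ triples and every element occurs in one of them. One can construct in polynomial time a simple instance with $20m$ points and the same value of $K^*$.*

**Proof:** The points are grouped into *sites* of three or five points. The $i$th site, for $i=0,1,\dots$, occupies consecutive integers starting at $10i$. Two distinct points are then ε-neighbors exactly when they belong to the same site.

For each triple $(x;y,z)$, create a site with five points: one *token* of $x$, two tokens of $y$ and two tokens of $z$. For each element $v$, let $c_1,\dots,c_h$ be all its tokens. Create $h$ further sites $\{a_i,b_i,t_i\}$, for $1\le i\le h$. Add the must-link constraints $\{t_i,c_i\}$ and $\{b_i,a_{i+1}\}$, with indices modulo $h$. These sites and the tokens of $v$ form the *group* of $v$. There are $5m$ tokens and $15m$ other points, and the instance is simple.

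The must-link constraints rule out singleton clusters. So the ε-constraint says exactly that no cluster meets a site in just one point. In particular, a three-point site cannot be split. Together with the must-link constraints, this puts each group inside one cluster. Every admissible clustering thus corresponds to a partition of the elements.

Conversely, take any partition of the elements and cluster the groups accordingly. All must-link constraints hold. Every point has an ε-neighbor in its cluster, except possibly the token of $x$ in the site of a triple $(x;y,z)$. That token has one exactly when $x$ shares a part with $y$ or $z$. Hence admissible clusterings correspond to solutions, with the same number of parts. ∎

### 4.3 A Reduction From 3-SAT

**3-Satisfiability (3-SAT)**

*Instance:* A formula Φ with $M\ge1$ clauses over $N$ variables. Each clause has three literals, not necessarily distinct, and every variable occurs.

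*Question:* Is Φ satisfiable?

Put $\sigma=20(3N+2M)$. Since $N\le3M$, we have $M\le\sigma\le220M$.

**Lemma 4.2.** *Given Φ and an integer $q\ge1$, one can construct in time polynomial in $q\sigma$ a simple instance with $n=q\sigma$ points. It has $K^*\ge q+1$ if Φ is satisfiable, and $K^*=1$ otherwise.*

**Proof:** We build a system of triples and apply Lemma 4.1. There is one element $H$. For each $j=1,\dots,q$, there are an element $P_j$, an element $\lambda^j$ for each of the $2N$ literals λ, and an element $A_C^j$ for each clause $C$. For each $j$, create the following triples.

1. $(\lambda^j;P_j,H)$ for each literal λ.
2. $(H;x^j,\bar x^j)$ for each variable $x$.
3. $(P_j;\lambda_1^j,A_C^j)$ and $(A_C^j;\lambda_2^j,\lambda_3^j)$ for each clause $C=\lambda_1\vee\lambda_2\vee\lambda_3$.

There are $q(3N+2M)$ triples, so $n=q\sigma$.

Suppose Φ has a satisfying assignment. Let the $j$th part consist of $P_j$, the elements $\lambda^j$ for true literals λ, and the elements $A_C^j$ for which $\lambda_2$ or $\lambda_3$ is true. Put all other elements in one part with $H$. Triples of types 1 and 2 are satisfied. Each $A_C^j$ shares a part with $\lambda_2^j$ or $\lambda_3^j$. Each $P_j$ shares a part with $\lambda_1^j$ or $A_C^j$, because $C$ is satisfied. This is a solution with $q+1$ parts.

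Conversely, suppose a solution separates some $P_j$ from $H$. Call λ *selected* if $\lambda^j$ is in the part of $P_j$. By type 2, no variable has both literals selected. By type 3, every clause contains a selected literal. So Φ is satisfiable.

Thus, if Φ is unsatisfiable, every solution puts all the $P_j$ with $H$. Type 1 then puts every $\lambda^j$ there, and type 3 puts every $A_C^j$ there. Hence $K^*=1$. ∎

### 4.4 Consequences for Feasibility

Recall that $\mathrm{SUBEXP}=\bigcap_{\beta>0}\mathrm{DTIME}(2^{n^\beta})$.

**Theorem 4.1.** *The following hold even when the input is restricted to simple instances.*

*(a) For every fixed $0<\eta<1$, Gap($n^{1-\eta}$) is NP-hard. Also, for every fixed $k\ge2$, feasibility with $K_\ell=K_u=k$ is NP-complete.*

*(b) Let $c>1$ and $r(n)=\max\{1,n/(\log n)^c\}$. If Gap($r$) has a polynomial algorithm, then 3-SAT can be solved in time $2^{O(M^{1/c})}$. Hence, unless NP ⊆ SUBEXP, there is a $c$ for which it has none.*

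*(c) Let $r(n)\ge1$ and $r(n)=o(n/\log n)$. Suppose that Gap($r$) has a polynomial algorithm, or that $r$ is nondecreasing and Gap($r$) can be solved in time $2^{o(n/r(n))}$. Then, for every $\beta>0$, 3-SAT can be solved in time $O(2^{\beta M})$.*

**Proof:** Lemma 4.2 reduces Φ to Gap($r$) whenever $q\ge r(q\sigma)$.

For (a), take $q=\lceil\sigma^{\lceil1/\eta\rceil}\rceil$. Then $n$ is polynomial in $M$ and $n^\eta\ge\sigma$, so $q=n/\sigma\ge n^{1-\eta}$. For the second statement, take $q=k-1$. Simple instances have $K_0=1$, so by Lemma 2.1 an admissible clustering with exactly $k$ clusters exists if and only if $K^*\ge k$. Membership in NP is clear.

For (b), take $q=2^{\lceil\sigma^{1/c}\rceil}$. Then $(\log n)^c\ge\sigma$, so $q\ge r(n)$. Also, $n=2^{O(M^{1/c})}$. If a polynomial algorithm existed for every $c$, then 3-SAT, and hence all of NP, would lie in SUBEXP.

For (c), first suppose the algorithm is polynomial. Replace $r(n)$ by $\max_{i\le n}r(i)$. This function is nondecreasing and still $o(n/\log n)$. The algorithm solves the new gap problem, and its running time is $2^{o(n/r(n))}$. So it suffices to treat the second hypothesis.

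Fix $\theta>0$. For each $q\le2^{\theta\sigma}$, run the algorithm on the instance of Lemma 4.2 for at most $2^{\theta\sigma}$ steps. Declare Φ satisfiable if some run answers yes. If Φ is unsatisfiable, every instance has $K^*=1$, and no run does so.

Suppose Φ is satisfiable. Let $q$ be the least positive integer with $q\ge r(q\sigma)$, which exists because $r(n)=o(n)$. Let $n=q\sigma$. If $q=1$, then $n/r(n)\le\sigma$. If $q\ge2$, then $q-1<r((q-1)\sigma)\le r(n)$, so $n/r(n)\le2\sigma$.

Since $n\ge\sigma$, both $\log n$ and the logarithm of the running time are $o(n/r(n))=o(\sigma)$ as σ grows. For all sufficiently large σ, this value of $q$ is therefore tried, and its run finishes and answers yes. Smaller formulas are solved by exhaustive search. The total time is $2^{O(\theta M)}$, with an absolute constant in the exponent. Since θ is arbitrary, (c) follows. ∎

By the sparsification lemma [10], the conclusion of (c) is the negation of the Exponential Time Hypothesis (ETH). Under ETH, the exponent $n/r$ and the threshold $n/\log n$ would thus be optimal. However, a recent preprint [13] announces a refutation of the counting version of ETH, which would refute ETH too. We have not checked that work, and none of our theorems assumes ETH. If ETH is false, part (c) excludes no algorithm, while parts (a) and (b) and all of Section 3 are unaffected.

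| Slack $r$ | Time for Gap($r$) | Hardness on the line |
|---|---|---|
| $n^{1-\eta}$, $0<\eta<1$ | $2^{O(n^\eta)}$ | NP-hard |
| $n/(\log n)^c$, $c>1$ | $2^{O((\log n)^c)}$ | If in P, then 3-SAT takes $2^{O(M^{1/c})}$ time |
| $o(n/\log n)$ | $2^{O(n/r)}$ | If in P, then 3-SAT takes $O(2^{\beta M})$ time for every $\beta>0$ |
| $\Omega(n/\log n)$ | Polynomial | — |

**Table 1:** Results for the Gap Problem

## 5 Conclusion and Future Work

The difficulty of combining must-link and ε constraints does not come from requesting as many clusters as possible. Finding two clusters remains NP-hard when $n^{1-\eta}$ are available. Slack nevertheless helps in a precise way: a factor of $r$ divides the exponent of the running time by $r$, and a factor of $n/\log n$ gives a polynomial algorithm.

Three questions remain. First, Gap($r$) lies between 3-SAT with $\Omega(n/r)$ clauses and circuit satisfiability with $O(n/r+\log n)$ inputs, and we do not know whether it is equivalent to either. Second, our lower bounds concern finding two clusters, so they do not show that the bound $n^{\Omega(K^*/n)}$ of Theorem 3.3 is best possible. Third, it would be useful to know which restricted sets of cannot-link constraints can be added without losing these algorithms.
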